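# The Exact Price of Conditional Risk-Aversion in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A contextual bandit that minimizes a conditional expectile pays for its caution with extra regret. We reduce this problem to ordinary binary regression and obtain a guarantee whose leading constant is optimal at every risk-averse level. For finite classes, it improves the bound of Farsang, Mineiro and Zhang from order $\theta^{-3/2}$ to $\theta^{-1/2}$ in the expectile level $\theta$. We then determine the minimax regret up to a factor $1+o(1)$, for expectiles and for more general shortfall risk measures. For strictly risk-averse expectiles there is a phase transition: once the number of hypotheses passes $\sqrt T$, the variance of the risk estimate no longer determines the regret, and a strictly larger constant takes over.

## 1 Introduction

In pricing, inventory control and self-tuning software, a few bad outcomes can matter more than a good average. Farsang, Mineiro and Zhang (2022), henceforth FMZ, address such scenarios with a contextual bandit that minimizes the conditional $q$-expectile of the loss. With $K$ actions and $\theta=\min(q,1-q)$, their Theorem 3.1 bounds regret by
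$$O\Big(\theta^{-1}\sqrt{KT\,\mathbf{Reg}_{\mathsf{EVaR}}(T)}\Big),$$
where $\mathbf{Reg}_{\mathsf{EVaR}}$ is the regret of an expectile regression oracle. With the oracle bound they quote for $N$ hypotheses, this is $O(\theta^{-3/2}\sqrt{KT\ln N})$. They give no lower bound, so a practitioner choosing $q$ cannot tell how much of the overhead is necessary.

This paper computes the overhead. When $\ln K\ll\ln N\ll T/K$, the minimax regret is
$$(1+o(1))\sqrt{(K-1)\,T\,\Big[c\ln N+(C-c)\Big(\ln\frac N{\sqrt T}\Big)_+\Big]}.$$
Here $c$ is twice the worst-case variance of the risk estimate, and $C$ is the best constant in a one-sided Pinsker inequality for the risk measure. Local asymptotic theory suggests only the first term. For expectiles, $C>c$ exactly when the learner is strictly risk-averse.

Our contributions are these:

- We reduce expectile bandits to binary regression under log loss or square loss, for finite and infinite action sets (Section 3). With log loss, the non-asymptotic guarantee has the best possible constant for every $q\le1/2$.
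- We prove the formula above, with matching upper and lower bounds, for all shortfall risk measures with a convex or concave bi-Lipschitz shortfall function (Section 4).
- We evaluate both constants for expectiles and show that risk-aversion is strictly more expensive than the mirror-image risk-seeking for large classes (Section 4).

## 2 Problem Setting

**Contextual Bandits.** In each round $t\le T$, an adversary who knows the history picks a context $x_t$ and a law for the loss $l_t:\mathcal A\to[0,1]$. The learner sees $x_t$, plays $a_t$ and observes $l_t(a_t)$.

**Risk Measures.** Let $\psi:\mathbb R\to\mathbb R$ be convex or concave, with $\psi(0)=0$ and all slopes in $[\alpha_1,\alpha_2]\subset(0,\infty)$. The *shortfall risk* $\rho(P)$ of a law $P$ on $[0,1]$ is the unique $v$ with $\mathbb E_P\psi(Y-v)=0$ (Föllmer and Schied, 2002). It is continuous under weak convergence.

The $q$-expectile (Newey and Powell, 1987), which FMZ write as $\mathsf{EVaR}_q$, is the case
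$$\psi(z)=z_+-\kappa(-z)_+,\qquad \kappa=q/(1-q).$$
It is risk-averse for $q<1/2$. The entropic risk is another example, with $\psi(z)=e^{sz}-1$ on $[-1,1]$ for some $s>0$.

**Contextual Bandit Regret.** The learner knows a class $\mathcal F$ of $[0,1]$-valued functions. As in FMZ, some $f^*\in\mathcal F$ satisfies $f^*(x_t,a)=\rho(l_t(a))$ for all $t,a$, and the loss laws are otherwise arbitrary. For $K=|\mathcal A|\ge2$,
$$\mathbf{Reg}_{\mathsf{CB}}(T)=\sum_{t=1}^T\Big(\mathbb E_{a_t}f^*(x_t,a_t)-\min_af^*(x_t,a)\Big).$$
For general $\mathcal A$, the smoothed regret $\mathbf{Reg}_{\mathsf{CB}}^{(h,\mu)}$ competes in each round with the best action distribution of density at most $1/h$ relative to a probability measure $\mu$. The finite case corresponds to uniform $\mu$ and $h=1/K$.

The minimax regret is
$$\mathfrak R_\rho(K,N,T)=\sup_{|\mathcal F|\le N}\ \inf_{\text{learner}}\ \sup_{f^*,\,\text{adversary}}\mathbb E\,\mathbf{Reg}_{\mathsf{CB}}(T),$$
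where the outer supremum also ranges over context spaces.

**Two Constants.** Let $\dot\psi$ be the smaller one-sided derivative of $\psi$. Define
$$c_\rho=2\sup_P\frac{\mathbb E_P\,\psi(Y-\rho(P))^2}{\big(\mathbb E_P\,\dot\psi(Y-\rho(P))\big)^2},\qquad C_\rho=\sup_{\rho(P)<\rho(Q)}\frac{(\rho(Q)-\rho(P))^2}{\mathrm{KL}(P\|Q)}.$$
The first ratio is the usual sandwich variance of the plug-in estimator. Lemma D.1 shows that $0<c_\rho\le C_\rho\le\bar C:=\alpha_2^2/(2\alpha_1^2)$.

For expectiles, put $D(s)=1-s+\kappa s$ and $\pi(s)=\kappa s/D(s)$. The Bernoulli law with mean $\pi(s)$ has expectile $s$. With $\mathrm{kl}$ the Bernoulli divergence, define
$$c_q=\frac2\kappa\max_{s\in[0,1]}s(1-s)D(s)^2,\qquad C_q=\sup_{0\le u<v\le1}\frac{(v-u)^2}{\mathrm{kl}(\pi(u),\pi(v))}.$$

**Regression Oracle.** Our main oracle predicts binary labels. Its log-loss regret against $\{\pi\circ f:f\in\mathcal F\}$ is at most $\mathbf{Reg}_{\log}(T)$ on every adaptively chosen sequence of at most $T$ examples. We write its prediction as $\pi\circ\hat f_t$.

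The Bayes mixture gives $\mathbf{Reg}_{\log}(T)=\ln|\mathcal F|$. Since $\operatorname{logit}\pi(s)=\operatorname{logit}s+\ln\kappa$, a logistic class only requires logistic regression with a fixed offset. We also allow square-loss and expectile-loss oracles for $\mathcal F$ itself, with regrets $\mathbf{Reg}_{\mathrm{sq}}$ and $\mathbf{Reg}_{\mathsf{EVaR}}$. The expectile loss is $(1-q)(y-v)_+^2+q(v-y)_+^2$.

## 3 Algorithms

In this section $\rho$ is the $q$-expectile. All proofs are in the appendices.

> **Algorithm 1.** For $t=1,\dots,T$:
> 1. Receive $x_t$ and obtain $\hat f=\hat f_t(x_t,\cdot)$ from the oracle.
> 2. Sample $a_t$ from the $\mu$-density $m(a)=\big(h\max\{1,\beta+4\gamma\hat f(a)\}\big)^{-1}$, with $\beta$ chosen so that $\int m\,d\mu=1$.
> 3. Observe $y=l_t(a_t)$ and let $v=\hat f(a_t)$.
> 4. Draw label $1$ with probability $\frac{(y-v)_+}{1-v}$, label $0$ with probability $\frac{(v-y)_+}{v}$, and no label otherwise (here $0/0=0$).
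> 5. If a label was drawn, update the oracle with it at $(x_t,a_t)$.

The table gives the changes needed for the other oracles and defines an estimation budget $\mathbf{Est}$ for each.

| Oracle | Change to steps 4–5 | $\mathbf{Est}$ |
|---|---|---|
| log loss | none | $C_\theta\,\mathbf{Reg}_{\log}(T)$ |
| square loss | keep a $0$ with probability $\min(1,\kappa)$ and a $1$ with probability $\min(1,1/\kappa)$ | $\frac{1-\theta}\theta\,\mathbf{Reg}_{\mathrm{sq}}(T)$ |
| expectile loss | update with $y$ itself | $\frac1\theta\,\mathbf{Reg}_{\mathsf{EVaR}}(T)$ |

### 3.1 Finite Action Set

**Theorem 3.1.** *Algorithm 1 with $\gamma=\sqrt{(K-1)T/(4\,\mathbf{Est})}$ guarantees*
$$\mathbb E\,\mathbf{Reg}_{\mathsf{CB}}(T)\le\sqrt{(K-1)\,T\,\mathbf{Est}}.$$
*In particular, for a class of $N$ functions,*
$$\mathbb E\,\mathbf{Reg}_{\mathsf{CB}}(T)\le\sqrt{C_\theta(K-1)T\ln N}\le\sqrt{\tfrac{1-\theta}{2\theta}(K-1)T\ln N}.$$

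**Proof.** See Appendix A.1.

*Remark 3.1.* For $q\le1/2$, no algorithm can replace $C_\theta$ by a smaller constant. This follows from Theorem 4.1 and Proposition 4.2 with $\ln N/\ln T\to\infty$.

*Remark 3.2.* The last row of the table saves a factor $\theta^{-1/2}$ with FMZ's own oracle, and only requires tightening their argument. The first two rows rest on step 4, which rounds the loss to $\{0,v,1\}$ and discards the outcome $v$. Rounding directly to $\{0,1\}$ would retain only the mean.

### 3.2 Infinite Action Set

Step 2 requires a normalizing constant. One can avoid it with the sampler of FMZ. Take a possibly random $\hat a$ with $\mathbb E_{\hat a}\mathbb E_{a\sim\mu}(\hat f(\hat a)-\hat f(a))_+\le1/(4\gamma)$, sample from the sub-density
$$m(a)=\big(1+4\gamma h(\hat f(a)-\hat f(\hat a))_+\big)^{-1},$$
and give the remaining mass to $\hat a$.

**Theorem 3.2.** *Let $h<1$. Put $G=1/h-1$ for the sampler in step 2, and $G=3/h$ for the sampler of FMZ. With $\gamma=\sqrt{GT/(4\,\mathbf{Est})}$, Algorithm 1 guarantees*
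$$\mathbb E\,\mathbf{Reg}^{(h,\mu)}_{\mathsf{CB}}(T)\le\sqrt{G\,T\,\mathbf{Est}}.$$

**Proof.** See Appendix A.1.

## 4 Minimax Regret

**Theorem 4.1.** *Fix a shortfall risk $\rho$ as in Section 2. Along any sequence with $N\to\infty$, $\ln K=o(\ln N)$ and $K\ln N=o(T)$,*
$$\mathfrak R_\rho(K,N,T)=(1+o(1))\sqrt{(K-1)\,T\,\Psi},\qquad \Psi=c_\rho\ln N+(C_\rho-c_\rho)\Big(\ln\frac N{\sqrt T}\Big)_+.$$

**Proof.** See Appendices A.2 and A.3.

**Proposition 4.2.** *For the $q$-expectile, $c_\rho=c_q=c_{1-q}$ and $C_\rho=C_q$. If $q\ge1/2$, then $C_q=c_q$. If $q<1/2$, then*
$$\frac1{8\kappa}\le c_q<C_q\le\frac1{2\kappa}.$$
*Moreover $\liminf_{q\to0}C_q/c_q\ge32/27$.*

**Proof.** See Appendix A.4.

For example, fix $K$ and let $N=T^s$. Then $\mathfrak R_\rho^2/((K-1)T\ln T)$ converges to a piecewise linear function of $s$. Its slope is $c_\rho$ below $s=1/2$ and $C_\rho$ above.

*Remark 4.1.* The threshold has a simple interpretation. In each round, the adversary lets a fraction of roughly $T^{-1/2}$ of the hypotheses claim that a risky-looking action is much safer than it appears. Testing such a claim is a large-deviation problem, governed by $C_\rho$. Once fewer than about $\sqrt T$ hypotheses remain plausible, the learner can afford to test every such claim. Only small disagreements then remain, and these are governed by $c_\rho$.

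The upper bound uses the following algorithm. Given $\eta\in(0,1)$, Lemma D.2 supplies $\delta>0$ and a continuous $\omega\ge0$ such that
$$b(u,v,y)=1+\omega(u,v)(u-v)\psi(y-v)$$
is positive. This is the payoff of a bet that the risk is $u$, placed against the forecast $v$. Set $\tau=\ln N/\sqrt T$, $\zeta=\eta/((1+\eta)\bar C)$ and $\gamma=\sqrt{(K-1)T/(4\Psi)}$.

> **Algorithm 2.** Start with uniform weights $w_1$ on $\mathcal F$. In round $t$, writing $f(a)=f(x_t,a)$:
> 1. For each $a$, let $\hat f(a)$ be the smallest root $v\in[0,1]$ of $\sum_fw_t(f)\,\omega(f(a),v)\,(f(a)-v)$.
> 2. If some $f,a$ have $w_t(f)\ge\tau$ and $|f(a)-\hat f(a)|>\delta$, play such an $a$ and call the round *forced*. Otherwise sample $a_t$ as in Algorithm 1.
> 3. With $y=l_t(a_t)$ and $v=\hat f(a_t)$, set $w_{t+1}(f)\propto w_t(f)\,b(f(a_t),v,y)\,e^{-\zeta(f(a_t)-v)^2}$.

The root in step 1 exists by the intermediate value theorem.

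## 5 Related Work

FMZ is the closest work. We know of no later improvement of its guarantee for general function classes. Saux and Maillard (2023) obtain $\tilde O(d\sqrt T)$ regret for linear models of elicitable risks. Dey, Bhore and Ghosh (2026) treat nonparametric risk-sensitive bandits using models of the noise distribution and the eluder dimension.

In the risk-neutral setting, inverse gap weighting is due to Abe and Long (1999) and Foster and Rakhlin (2020). Its exact game value appears in Foster and Rakhlin (2023). Zhu and Mineiro (2022) extend it to smoothed regret, and the density in our step 2 is that of Rucker, Zhu and Mineiro (2023). Foster and Krishnamurthy (2021) and Yin, Qin and Zhang (2026) use log-loss oracles for first-order bounds. Agarwal et al. (2012) prove an $\Omega(\sqrt{KT\ln N/\ln K})$ lower bound under realizability. Chase, Ito and Mehalel (2025) prove the order-optimal $\Omega(\sqrt{KT\ln(N/K)})$ for expert advice. These lower bounds do not identify leading constants.

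Several of our tools are borrowed. Step 4 of Algorithm 1 modifies the Bernoulli rounding of Agrawal and Goyal (2012). The root in Algorithm 2 follows defensive forecasting with second-guessing experts (Vovk, 2007). Bets on an identification function appear in Casgrain, Larsson and Ziegel (2024), and their duality with KL divergence in Honda and Takemura (2010). That a Pinsker constant can exceed its variance approximation is familiar from Ordentlich and Weinberger (2005).

## 6 Conclusions and Future Work

Risk-averse expectile bandits can be solved with a binary regression oracle, and for large classes this reduction is optimal including its constant. That constant is strictly larger than the variance of the risk estimate suggests.

Our guarantees are in expectation, and the lower bound uses adaptive contexts. We do not know whether the transition persists for i.i.d. contexts, and Theorem 4.1 does not cover $N$ polynomial in $K$. Algorithm 2 enumerates $\mathcal F$ and uses a non-explicit $\omega$, so an oracle-efficient algorithm that is exact throughout the transition is also open.

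## A Regret Bound Proofs

Write $k=K-1$, $L=\ln N$, $L_+=(\ln(N/\sqrt T))_+$, $c=c_\rho$ and $C=C_\rho$. The lemmas in Appendices B–D do not depend on this appendix.

### A.1 Proof of Theorems 3.1 and 3.2

Let $\Delta_t=|\hat f_t(x_t,a_t)-f^*(x_t,a_t)|$. Taking expectations in the oracle's guarantee against $f^*$ gives $\mathbb E\sum_t\Delta_t^2\le\mathbf{Est}$. For log loss and square loss this follows from Lemma C.1. For expectile loss it holds because the expected loss is $2\theta$-strongly convex and is minimized at $f^*(x_t,a_t)$.

By Lemma B.1, the expected regret is at most $GT/(4\gamma)+\gamma\,\mathbf{Est}$. The choice of $\gamma$ gives Theorem 3.2. Theorem 3.1 is the case $h=1/K$, with the bound on $C_\theta$ taken from (9). ∎

### A.2 Proof of the Minimax Upper Bound

Run Algorithm 2 with fixed $\eta$, and let $\eta'=(1+\eta)/(1-\eta)$. Implicit constants depend only on $\psi$ and $\eta$.

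**Progress in one round.** Let $u=f^*(a_t)$, $v=\hat f(a_t)$ and $S_t=-\ln w_t(f^*)\ge0$. Step 1 ensures that $\sum_fw_t(f)\,b(f(a_t),v,y)=1$ for every $y$. Write the normalizer in step 3 as $e^{-\xi_t}$. We have $\zeta\le1$, and $b\ge e^{-M}$ by Lemma D.2. Hence
$$1\ge\xi_t\ge1-e^{-\xi_t}\ge\tfrac12\zeta e^{-M}\sum_fw_t(f)(f(a_t)-v)^2.\tag{1}$$

Put
$$U_t=S_t-S_{t+1}=\ln b(u,v,y)-\zeta(u-v)^2+\xi_t,\qquad I_t=\mathbb E_tU_t,$$
where $\mathbb E_t$ averages over $y$ given everything up to and including $a_t$. Telescoping gives $\mathbb E\sum_tI_t\le L$.

By Lemma D.2 and the choice of $\zeta$, we have $I_t\ge(1-\eta)\mathbb E_t\ln b+\mathbb E_t\xi_t$, and both terms are nonnegative. The same lemma then gives
$$(u-v)^2\le\eta'I_t\cdot\begin{cases}c&\text{if }|u-v|\le\delta,\\ C&\text{if }u-v\le\delta,\\ \bar C&\text{always.}\end{cases}\tag{2}$$
It follows that $\mathbb E_tU_t^2\le2(M+1)^2(u-v)^2+2\mathbb E_t\xi_t=O(I_t)$.

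**Forced rounds.** By (1), a forced round has $I_t=\Omega(\tau)$. The expected number of forced rounds is therefore $O(L/\tau)=O(\sqrt T)$.

**Rounds with $w_t(f^*)<\tau$.** Let $s_0=\ln(1/\tau)$. Define $\phi$ to vanish below $s_0-\sqrt L$, with $\phi'$ rising linearly from $0$ to $1$ on $[s_0-\sqrt L,s_0]$ and equal to $1$ afterwards. Then
$$\phi'(S_t)U_t\le\phi(S_t)-\phi(S_{t+1})+U_t^2/(2\sqrt L).$$
Sum over $t$, and use $\phi\ge0$ and $\phi(L)\le L_++\ln L+\sqrt L$. This gives
$$\mathbb E\sum_t\mathbf 1\{w_t(f^*)<\tau\}\,I_t\le L_++O(\sqrt L).\tag{3}$$

**Regret.** In an unforced round, set $\tilde f(a)=\hat f(a)$ if $f^*(a)>\hat f(a)+\delta$, and $\tilde f(a)=f^*(a)$ otherwise. Then $0\le f^*-\tilde f\le(f^*-\hat f)^2/\delta$. Applying Lemma B.1 to $\tilde f$ bounds the regret of the round by
$$\frac k{4\gamma}+\mathbb E_{a_t}\Big[\gamma(u-v)^2\,\mathbf 1\{u-v\le\delta\}+\frac{(u-v)^2}\delta\Big].$$
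If $w_t(f^*)\ge\tau$ in an unforced round, then $|u-v|\le\delta$. Thus (2) and (3) yield
$$\mathbb E\,\mathbf{Reg}_{\mathsf{CB}}(T)\le\frac{kT}{4\gamma}+\gamma\eta'\big(\Psi+O(\sqrt L)\big)+O(\sqrt T+L).$$
Since $\Psi\ge cL$, $L\to\infty$ and $L=o(T)$, the right side is $(\frac{1+\eta'}2+o(1))\sqrt{kT\Psi}$. Let $\eta\to0$. ∎

### A.3 Proof of the Minimax Lower Bound

Fix $\eta\in(0,1/4)$. Take $\lambda$, $M$ and the far and near pairs from Lemma D.1. All estimates below hold for large $N$, uniformly over rounds and histories.

The actions are $0,\dots,k$. Contexts are matrices $x\in[0,1]^{N\times K}$, and $f_i(x,a)=x_{ia}$. Draw the true index uniformly, and let $w_t$ be its posterior given the learner's observations before round $t$. Contexts will be functions of those observations, so they carry no further information. It suffices to bound the Bayes regret from below.

**Parameters.** Put $L_1=(L_+-4\eta L)_+$, $L_2=(1-4\eta)L-L_1\ge0$, and
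$$B_1=\frac{CL_1+cL_2}{1+2\eta}\ge\frac{\Psi-4\eta CL}{1+2\eta},\qquad\tau_1=N^{\eta-1}.\tag{4}$$
Then $B_1=\Theta(L)$, so $\bar g=\sqrt{B_1/(kT)}$ satisfies $k\bar g\to0$. Let $A=\min\{L,(k\bar g)^{-1/2}\}\to\infty$. Select the near pair whose gap is $Ak\bar g$, which tends to $0$.

**The adversary.** It maintains a budget $B_t$ and a threshold $\tau_t$. Let $n_t=T-t+1$. Round $t$ is *active* if $n_t>\eta T$ and $B_t>\eta B_1$. In inactive rounds, all context entries and losses are zero and nothing is updated. An active round proceeds as follows.

1. If $B_1-B_t<CL_1/(1+2\eta)$, use the far pair and set $\Gamma_t=C$. Otherwise use the near pair and set $\Gamma_t=c$. Call the pair $(P,Q)$, with risks $u<v$ and gap $\Delta_t=v-u$.
2. Put $g_t=\sqrt{B_t/(kn_t)}$, $J_t=\lceil\Delta_t/g_t\rceil$ and $\varepsilon_t=1/J_t$.
3. Call $i$ *light* if $w_t(i)\le\tau_t$. Sort the light indices by decreasing weight and deal them cyclically into piles $1,\dots,J_t$.
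4. Action $0$ has constant loss $(u+v)/2$. Under index $i$, action $a\ge1$ has loss law $P$ if $i$ is in pile $a$, and $Q$ otherwise. The context lists the corresponding risks, so realizability holds.
5. If $a_t\ne0$, set $B_{t+1}=B_t-g_t\Delta_t$ and $\tau_{t+1}=\tau_t\exp\big((1+2\eta)g_t\Delta_t/\Gamma_t\big)$. Otherwise leave both unchanged.

In active rounds $\sqrt\eta\le g_t/\bar g\le1/\sqrt\eta$, so $\Delta_t/g_t\ge Ak\sqrt\eta$. Therefore
$$k\varepsilon_t=o(1),\qquad(1-o(1))g_t\le\varepsilon_t\Delta_t\le g_t.$$
In particular there are at least $k$ piles. The budget stays positive because $g_t\Delta_t=o(1)$.

Cyclic dealing has the following property. For any numbers in $[0,\tau_t]$ that are nonincreasing along the sorted list, each pile total is within $\tau_t$ of $\varepsilon_t$ times the overall total. Indeed, the pile totals are nonincreasing, and the first exceeds the last by at most the largest number.

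**The threshold stays small.** We claim that in every active round
$$\tau_t\le N^{-2\eta}\varepsilon_t.\tag{5}$$
In a far round, $L_1>0$ and $\tau_t\le\tau_1e^{L_1}=N^{-3\eta}/\sqrt T$, while $\varepsilon_t=\Omega(1/\sqrt{kT})$. Since $c\le C$, at all times $\tau_t\le\tau_1e^{L_1+L_2}=N^{-3\eta}$, and in a near round $\varepsilon_t=\Omega(1/(Ak))$. The claim follows because $Ak=N^{o(1)}$.

**Most posterior mass stays light.** The mass of non-light indices is at most
$$\Phi_t=\sum_iw_t(i)\min\{1,(w_t(i)/\tau_t)^\lambda\}.$$
This changes only in active rounds with $a_t\neq0$. Condition on such a round and its action, drop the subscript $t$, and use primes for updated values.

Pile $a$ has mass $p\le\varepsilon+\tau\le2\varepsilon$, and the loss has predictive law $Q_p=pP+(1-p)Q$. By Bayes' rule and convexity of $x^{-\lambda}$, an index in pile $a$ satisfies
$$\mathbb E\,w'(i)^{1+\lambda}=w(i)^{1+\lambda}\,\mathbb E_P(dP/dQ_p)^\lambda\le w(i)^{1+\lambda}(1+\lambda d_\lambda),$$
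where $d_\lambda=d_\lambda(P,Q)$ is defined in Appendix D. For any other index the corresponding factor is
$$\mathbb E_Q(dQ/dQ_p)^\lambda\le1+\lambda\chi^2(Q\|Q_p)\le1+\frac{\lambda p^2}{1-p}\chi^2(P\|Q)\le1+8\lambda\varepsilon^2\chi^2(P\|Q).$$
By Lemma D.1,
$$\varepsilon d_\lambda+8\varepsilon^2\chi^2(P\|Q)\le(1+\eta)g\Delta/\Gamma+8M\varepsilon g\Delta\le\ln(\tau'/\tau).\tag{6}$$

Let $z=\sum_{i\text{ light}}w(i)^{1+\lambda}/\tau^\lambda$. Pile $a$ contributes at most $\varepsilon z+\tau$ to this sum. By (5) and (6),
$$\begin{aligned}\mathbb E\sum_{i\text{ light}}\frac{w'(i)^{1+\lambda}}{\tau^\lambda}&\le z+\lambda d_\lambda(\varepsilon z+\tau)+8\lambda\varepsilon^2\chi^2(P\|Q)\,z\\&\le z(\tau'/\tau)^\lambda+N^{-2\eta}\ln(\tau'/\tau).\end{aligned}$$
Multiply by $(\tau/\tau')^\lambda\le1$. Each non-light index contributes at most $w'(i)$ to $\Phi'$, and $\mathbb Ew'(i)=w(i)$. Hence $\mathbb E\Phi'\le\Phi+N^{-2\eta}\ln(\tau'/\tau)$.

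Thus $\Phi_t+N^{-2\eta}\ln(1/\tau_t)$ is a nonnegative supermartingale. Its initial value is at most $N^{-\lambda\eta}+N^{-2\eta}L=o(1)$. By Ville's maximal inequality, $\max_t\Phi_t\le\eta$ with probability $1-o(1)$.

**Regret.** Let $r_t\ge0$ be the posterior expected regret of $a_t$. In an active round, writing $p_a$ for the mass of pile $a$,
$$r_t=\frac{\Delta_t}2\sum_{a=1}^kp_a+\mathbf 1\{a_t\ne0\}\,\Delta_t\Big(\frac12-p_{a_t}\Big).$$
If $\Phi_t\le\eta$, then $(1-\eta)\varepsilon_t-\tau_t\le p_a\le2\varepsilon_t$, and so
$$r_t\ge(1-\eta-o(1))\,\frac{kg_t+\mathbf 1\{a_t\ne0\}\Delta_t}2.\tag{7}$$

Let $V_t=\sqrt{kn_tB_t}$. In an active round the relative changes of $n_t$ and $B_t$ are $o(1)$. Therefore
$$V_t-V_{t+1}=(1+o(1))\frac{V_t}2\Big(\frac1{n_t}+\mathbf 1\{a_t\ne0\}\frac{g_t\Delta_t}{B_t}\Big)=(1+o(1))\,\frac{kg_t+\mathbf 1\{a_t\ne0\}\Delta_t}2.$$
The active rounds form an initial segment, and immediately after it $V_t\le\sqrt\eta\,V_1$. Summing (7) on the event $\max_t\Phi_t\le\eta$ gives
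$$\mathbb E\,\mathbf{Reg}_{\mathsf{CB}}(T)\ge(1-\eta-o(1))(1-\sqrt\eta)\sqrt{kTB_1}.$$
Use (4) and $\Psi\ge cL$, then let $\eta\to0$. ∎

### A.4 Proof of Proposition 4.2

Bernoulli pairs give $C_\rho\ge C_q$. For $0<s<1$, the Bernoulli law with mean $\pi(s)$ has $\mathbb E\psi(Y-s)^2=\kappa s(1-s)$ and $\mathbb E\dot\psi(Y-s)=\kappa/D(s)$. Hence $c_\rho\ge c_q$.

Conversely, let $P,Q$ have expectiles $u<v$. If $v=1$, then $\mathrm{KL}(P\|Q)=\infty$. Otherwise draw a label with forecast $v$, and let $X$ be the excess log loss of Appendix C. Under $Q$, the label probabilities are proportional to $(\pi(v),1-\pi(v))$, so $\mathbb E_Qe^X=1$. The variational formula for KL, applied to the joint law of loss and label, gives $\mathrm{KL}(P\|Q)\ge\mathbb E_PX$.

Lemma C.1 now gives $C_\rho\le C_q$ for $q\le1/2$, and $C_\rho\le c_q\le C_q$ for $q\ge1/2$. It also gives $\Delta^2\le c_q(1+8\Delta)\mathrm{KL}(P\|Q)$ with $\Delta=v-u$. Applying this to the near pairs of Lemma D.1 as $\Delta\to0$ yields $c_\rho\le c_q$. The symmetry of $c_q$ and the outer bounds are shown in Appendix C.

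For strictness, let $\kappa<1$ and let $u\in(0,1)$ maximize $W(s)=s(1-s)D(s)^2$. The denominator in (8) is $W(s)D(u)/D(s)$. At $s=u$ it equals $\kappa c_q/2$ and has derivative $W(u)(1-\kappa)/D(u)>0$. So $\mathrm{kl}(\pi(u),\pi(v))<(v-u)^2/c_q$ for $v$ slightly above $u$, which proves $C_q>c_q$.

Finally, $(u,v)=(0,1/2)$ gives $C_q\ge1/(4\ln(1+\kappa))\ge1/(4\kappa)$. As $q\to0$, $\kappa c_q\to2\max_ss(1-s)^3=27/128$. ∎

## B Proof of game value lemma

**Lemma B.1.** *Let $\nu$ be either sampling distribution of Section 3, with $G$ as in Theorem 3.2. For every measurable $f:\mathcal A\to[0,1]$ and every distribution $\nu^*$ with $\mu$-density $z\le1/h$,*
$$\mathbb E_\nu f-\mathbb E_{\nu^*}f-\gamma\,\mathbb E_\nu(f-\hat f)^2\le G/(4\gamma).$$
*For the sampler of FMZ, this holds on average over $\hat a$.*

**Proof.** With $e=f-\hat f$, we have $(1-\frac{d\nu^*}{d\nu})e-\gamma e^2\le\frac1{4\gamma}(1-\frac{d\nu^*}{d\nu})^2$. Integrate against $\nu$ and use $\nu\ge m\mu$. Then $4\gamma$ times the left side of the lemma is at most
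$$4\gamma(\mathbb E_\nu\hat f-\mathbb E_{\nu^*}\hat f)+\int\frac{z^2}m\,d\mu-1.$$

For the first sampler, $\beta$ exists because $\int m\,d\mu$ varies continuously from $1/h$ to $0$. Let $r=\beta+4\gamma\hat f$. Then $mr=\min(r,1)/h$ and $z^2/m\le z\max(1,r)$. The display is at most
$$\int\Big(\frac{\min(r,1)}h+z(1-r)_+\Big)d\mu-1\le\frac1h-1.$$

For the second sampler, let $r=4\gamma(\hat f-\hat f(\hat a))$. Then $\mathbb E_\nu r\le1/h$ and $z^2/m\le z(1/h+r_+)$. The display is at most $2/h+\mathbb E_\mu(-r)_+/h$, whose average over $\hat a$ is at most $3/h$. ∎

## C Proof of labelling lemma

We have $\pi(s)-\pi(u)=\kappa(s-u)/(D(u)D(s))$ and $(\operatorname{logit}\pi)'(s)=1/(s(1-s))$. Hence
$$\mathrm{kl}(\pi(u),\pi(v))=\int_u^v\frac{\kappa(s-u)}{D(u)D(s)\,s(1-s)}\,ds.\tag{8}$$
Letting $v\downarrow u$ shows that $c_q\le C_q$. The reflection $y\mapsto1-y$ exchanges $q$ with $1-q$ and swaps the two labels. Substituting $1-s$ for $s$ shows that $c_q=c_{1-q}$.

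For $\kappa\le1$, the function $D$ is nonincreasing and 1-Lipschitz, with values in $[\kappa,1]$. Taking $s=1/2$ in $c_q$, and bounding the denominator in (8) by $1/4$, gives
$$1/(8\kappa)\le c_q\le C_q\le1/(2\kappa).\tag{9}$$
Separating the cases $D(s)\ge1/2$ and $D(s)<1/2$ then gives
$$s(1-s)D(s)\le\kappa c_q.\tag{10}$$

Now let $Y\sim P$ have expectile $u$, fix a forecast $v$, and put $\Delta=|u-v|$. Let $X$ be the log loss of $\pi(v)$ minus that of $\pi(u)$ on the label from step 4. Let $X_{\rm sq}$ be the square loss of $v$ minus that of $u$ on the label kept for the square-loss oracle. Each is zero when there is no label.

**Lemma C.1.** *The negative part of $X$ has mean at most $1$, and*
$$\mathbb EX\ge\frac{\Delta^2}{\min\{C_\theta,\ c_q(1+8\Delta)\}},\qquad\mathbb EX_{\rm sq}\ge\frac\theta{1-\theta}\Delta^2.$$
*If $q\ge1/2$ and $u<v$, then $\mathbb EX\ge\Delta^2/c_q$.*

**Proof.** By reflection, assume $\kappa\le1$. The last claim then concerns $u>v$. The case $u=v$ is trivial.

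The label probabilities are $p_1=\mathbb E(Y-v)_+/(1-v)$ and $p_0=\mathbb E(v-Y)_+/v$. As functions of $v$, the first is nonincreasing and the second is nondecreasing. At $v=u$ they are proportional to $(\pi(u),1-\pi(u))$ and sum to at most $1$. So $p_1\le\pi(u)$ if $v>u$, and $p_0\le1-\pi(u)$ if $v<u$. The negative part of $X$ therefore has mean at most $\max_xx\ln(1/x)\le1$.

**Square loss.** Put $\ell(s)=p_1(1-s)-\kappa p_0s$. Expanding the squares gives $\mathbb EX_{\rm sq}=(u-v)(\ell(v)+\ell(u))$. Since $\ell(v)=\mathbb E[\psi(Y-v)-\psi(Y-u)]$, we have $(u-v)\ell(v)\ge\kappa\Delta^2$. The monotonicity of $p_0,p_1$ gives $(u-v)\ell(u)\ge0$.

**Log loss.** Here
$$\mathbb EX=p_1\ln\frac{\pi(u)}{\pi(v)}+p_0\ln\frac{1-\pi(u)}{1-\pi(v)}.$$
If $v\in\{0,1\}$, this is $+\infty$. If $u\in\{0,1\}$, then $P$ is Bernoulli, which is the first case below.

Otherwise, round $Y$ without bias to its neighbours in $\{0,u,v,1\}$. This preserves $p_0$, $p_1$ and $\mathbb E\psi(Y-u)$. The laws on these four points with expectile $u$ form a polytope, on which $\mathbb EX$ is linear. Its vertices are the point mass at $u$ and the two-point laws with one atom on each side of $u$. It suffices to check these.

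*The Bernoulli law.* Here $\mathbb EX$ equals (8). If $u>v$, then $D(u)\le D(s)$ in the integral, so $\mathbb EX\ge\Delta^2/c_q$. If $u<v$, then $\mathbb EX\ge\Delta^2/C_q$ by definition. In that case the denominator in (8) is also at most $\kappa c_q/2+\Delta/4\le\kappa c_q(1+4\Delta)/2$, which gives the other bound.

*The other vertices, $u<v$.* These are the point mass and the law on $\{0,v\}$. They have $p_1=0$, and $p_0$ equal to $\Delta/v$ and $\Delta/(\Delta+\kappa u)\ge\Delta/v$ respectively. The function $H=-\ln(1-\pi)$ has $H(0)=0$ and increasing derivative $H'(s)=\kappa/((1-s)D(s))$. Hence
$$\mathbb EX\ge\frac\Delta v\big(H(v)-H(u)\big)\ge\Delta^2\max\Big\{\frac{H(v)}{v^2},\frac{H'(u)}v\Big\}.$$
Now $H(v)=\mathrm{kl}(\pi(0),\pi(v))\ge v^2/C_q$. By (9) and (10),
$$\frac v{H'(u)}\le\frac{u(1-u)D(u)+\Delta}\kappa\le c_q(1+8\Delta).$$

*The other vertices, $u>v$.* These are the point mass and the law on $\{v,1\}$. They have $p_0=0$, and $p_1$ equal to $\Delta/(1-u+\Delta)$ and $\kappa\Delta/(1-u+\kappa\Delta)$ respectively. The second value is the smaller.

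Let $s=(u+v)/2$. The derivative $(\ln\pi)'(x)=1/(xD(x))$ is convex, so $\ln(\pi(u)/\pi(v))\ge\Delta/(sD(s))$. Since $\Delta\le2(1-s)$,
$$1-u+\kappa\Delta=1-s+(\kappa-\tfrac12)\Delta\le\max(1,2\kappa)(1-s).$$
Therefore
$$\mathbb EX\ge\frac{\kappa\Delta^2}{\max(1,2\kappa)\,s(1-s)D(s)}\ge\frac{\Delta^2}{c_q}.$$
The last step uses (10) if $\kappa\le1/2$, and $\kappa\le D(s)$ otherwise. ∎

## D Proof of pair and betting lemmas

Here $\rho$ is a general shortfall risk, $c=c_\rho$ and $C=C_\rho$. Define
$$d_\lambda(P,Q)=\big(\mathbb E_P(dP/dQ)^\lambda-1\big)/\lambda.$$
When $dP/dQ$ is bounded, this decreases to $\mathrm{KL}(P\|Q)$ as $\lambda\downarrow0$.

**Lemma D.1.** *For all $P,Q$, we have $(\rho(P)-\rho(Q))^2\le\bar C\,\mathrm{KL}(P\|Q)$. For every $\eta>0$ there are $\lambda\in(0,1]$ and $M<\infty$ for which the conditions*
$$\rho(Q)-\rho(P)=\Delta,\qquad d_\lambda(P,Q)\le(1+\eta)\Delta^2/\Gamma,\qquad\chi^2(P\|Q)\le M\Delta^2$$
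*are met by:*

- *a "far" pair, with $\Gamma=C$ and some $\Delta>0$;*
- *a "near" pair, with $\Gamma=c$, for every sufficiently small $\Delta>0$.*

*In particular, $0<c\le C\le\bar C$.*

**Proof.** With $u=\rho(P)$ and $v=\rho(Q)$, Pinsker's inequality gives
$$\alpha_1|u-v|\le|\mathbb E_P\psi(Y-v)-\mathbb E_Q\psi(Y-v)|\le\alpha_2\sqrt{\mathrm{KL}(P\|Q)/2}.$$

For the far pair, take $(P,Q)$ nearly attaining $C$, and replace $Q$ by $(1-t)Q+tP$ for small $t$. This bounds the likelihood ratio, does not increase KL, and changes the gap arbitrarily little. Then take $\lambda$ small.

For the near pairs, note that $0<c<\infty$ by definition, and take $P_0$ nearly attaining $c$. Put $u=\rho(P_0)$, $Z=\psi(Y-u)$ and $P_t=(1+tZ)P_0$. For small $t>0$, use $(P_0,P_t)$ if $\psi$ is convex, and $(P_{-t},P_0)$ if it is concave. The gap $\Delta(t)$ is positive, continuous and $O(t)$, so it takes every small positive value.

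In the convex case, dominated convergence under $P_0$ gives
$$0=\mathbb E\big[(1+tZ)\psi(Y-u-\Delta)\big]=-\Delta\big(\mathbb E\dot\psi(Y-u)+o(1)\big)+t\big(\mathbb EZ^2+o(1)\big).$$
The concave case is the same with right derivatives. Thus $\Delta\sim t\,\mathbb EZ^2/\mathbb E\dot\psi(Y-u)$. In both cases the likelihood ratio is $1-tZ+O(t^2)$ uniformly. So $\chi^2\sim t^2\mathbb EZ^2$ and $d_\lambda\sim(1+\lambda)t^2\mathbb EZ^2/2$. Taking $\lambda$ small completes the proof. ∎

**Lemma D.2.** *For every $\eta>0$ there are $\delta>0$, $M<\infty$ and a continuous $\omega:[0,1]^2\to[0,\infty)$ with the following properties. The function $b(u,v,y)=1+\omega(u,v)(u-v)\psi(y-v)$ is positive on $[0,1]^3$, and $|\ln b|\le M|u-v|$. Whenever $\rho(P)=u$,*
$$(u-v)^2\le(1+\eta)\,\Gamma\,\mathbb E_P\ln b(u,v,Y).$$
*This holds with $\Gamma=\bar C$ always, with $\Gamma=C$ if $u\le v$, and with $\Gamma=c$ if $|u-v|\le\delta$.*

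**Proof.** Let $g(u,v)$ equal $1/c$ if $u=v$, $1/C$ if $u<v$, and $1/\bar C$ if $u>v$. It is upper semicontinuous by Lemma D.1. Call a number $\omega\ge0$ *admissible* at $(u,v)$ if it makes $b$ positive for all $y\in[0,1]$.

**A normalized payoff.** Let $\sigma(u,v,y)=(\psi(y-v)-\psi(y-u))/(u-v)$, extended by $\dot\psi(y-u)$ when $u=v$. Since $\psi$ is convex or concave, $\sigma$ is lower semicontinuous. Let $r(x)=(x-\ln(1+x))/x^2$, with $r(0)=1/2$. For admissible $\omega$ and $\rho(P)=u$, put $Z=\psi(Y-v)$ and
$$\Lambda(\omega,u,v,P)=\mathbb E_P\big[\omega\,\sigma(u,v,Y)-\omega^2Z^2\,r(\omega(u-v)Z)\big].$$
Then $\mathbb E_P\ln b=(u-v)^2\Lambda$. The function $\Lambda$ is affine in $P$, and concave and continuous in $\omega$. It is jointly lower semicontinuous, with the weak topology on $P$.

**A good bet for each $P$.** We claim that $\sup_\omega\Lambda\ge g(u,v)$. If $u=v$, then $\Lambda=\omega\,\mathbb E\dot\psi(Y-u)-\omega^2\mathbb EZ^2/2$, and the claim follows from the definition of $c$.

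Suppose $u<v$. Let $F(t)=\mathbb E_P\ln(1-tZ)$, where $t=\omega(v-u)$. If $v=1$, every $t\geq0$ is admissible and $F(t)\to\infty$.

Otherwise, maximize the concave, upper semicontinuous function $F$ over $[0,1/\psi(1-v)]$. The maximizer $t^*$ is positive, since $F'(0)=-\mathbb EZ>0$. The left derivative $d=-\mathbb E[Z/(1-t^*Z)]$ is nonnegative, and vanishes unless $t^*=1/\psi(1-v)$. Let $Q$ be the measure $P/(1-t^*Z)$ plus an atom of mass $t^*d$ at $1$. It has total mass one, and
$$\mathbb E_QZ=d\,\big(t^*\psi(1-v)-1\big)=0.$$
So $\rho(Q)=v$, and $F(t^*)\ge\mathrm{KL}(P\|Q)\ge(v-u)^2/C$. By concavity, admissible values of $t$ approach $F(t^*)$. The case $u>v$ is symmetric, with the atom at $0$ and $\bar C$ in place of $C$.

**One continuous bet for all $P$.** The set $\{P:\rho(P)=u\}$ is convex and compact. Sion's (1958) theorem allows the exchange of $\min$ and $\sup$ for a function that is convex and lower semicontinuous on a compact convex set, and concave and upper semicontinuous in its other argument. Hence at each $(u,v)$ some admissible $\omega$ satisfies
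$$\min_{\rho(P)=u}\Lambda(\omega,u,v,P)>\frac{g(u,v)}{1+\eta}.\tag{11}$$

The left side is lower semicontinuous in $(\omega,u,v)$, because the graph of $\rho$ is compact. So the same $\omega$ is admissible and satisfies (11) in a neighbourhood of $(u,v)$. Cover $[0,1]^2$ by finitely many such neighbourhoods, and average their values of $\omega$ with a partition of unity. By concavity, the resulting continuous function is admissible and satisfies (11) everywhere.

With this choice, the set on which the left side of (11) exceeds $1/((1+\eta)c)$ is open and contains the diagonal. It therefore contains a strip $|u-v|\le\delta$. Finally, $b$ is bounded away from zero by compactness, and $|b-1|=O(|u-v|)$. This gives $M$. ∎
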